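# Sharp Thresholds for Estimating Sparse Distributions Under Joint Communication and Privacy Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many samples are needed to learn an $s$-sparse distribution on $d$ symbols to total variation error $\alpha$ when each sample is reported through a $b$-bit, $\varepsilon$-locally differentially private channel. Earlier bounds hold up to constant or logarithmic factors. We determine the leading constant. If $d/s\to\infty$, $\alpha\to0$ and $e^\varepsilon=o(s)$, reliable estimation becomes possible at $2s^2\log(d/s)/(\alpha^2\Gamma)$ samples, for a rate $\Gamma$ determined by $b$, $\varepsilon$ and the type of scheme. We find $\Gamma$ for private-coin and public-coin schemes. We also find it for sequentially interactive schemes, under two growth conditions that hold whenever $\varepsilon$ is bounded. Uniform hashing followed by randomized response is an optimal non-interactive encoder when $\varepsilon$ is bounded and $2^b\le e^\varepsilon+1$. When $\varepsilon$ grows, giving the symbols random priorities saves a factor of up to three, and we prove that this saving is the best possible without interaction.**

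## I. Introduction

In federated analytics, a server learns the distribution of data held by many devices. Each report has to be short, and it must not reveal much about its sender. Both requirements increase the number of devices that must take part. When the distribution occupies only $s$ of the $d$ possible symbols, this number is governed mainly by $s$.

Ahn, Chen and Özgür [2] studied the sparse problem with $b$-bit messages and $\varepsilon$-local differential privacy (LDP). Their Theorem 2 shows that Privatized Random Hashing (PRH) reaches total variation error $\alpha$ with

$$O\left(\frac{s^2\max\{\log(d/s),1\}}{\alpha^2\min\{e^\varepsilon,(e^\varepsilon-1)^2,2^b,s\}}\right)$$

samples, and gives a lower bound for $\varepsilon=O(1)$. They ask for matching bounds, for lower bounds at larger $\varepsilon$, and for the complexity of private-coin and interactive schemes.

This paper addresses these questions at the level of the leading constant, for $e^\varepsilon=o(s)$. At this precision the three types of scheme have different answers. Moreover, although the problem is symmetric in the symbols, the best public-coin scheme at low privacy measures some symbols much more accurately than others.

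### A. Notation and Setup

Let $\Delta_d$ be the set of distributions on $[d]$, and let $\Delta_{d,s}$ consist of those with at most $s$ nonzero entries. Clients $1,\dots,n$ hold independent samples $X_i\sim p\in\Delta_{d,s}$. Client $i$ sends $Y_i\sim Q_i(\cdot\,|\,X_i)$. For an integer $b\ge1$ and $0<\varepsilon<\infty$, write

$$K\triangleq2^b,\qquad\lambda\triangleq e^\varepsilon,\qquad L\triangleq\log(d/s),$$

with natural logarithms. A channel is *admissible* if it has at most $K$ outputs and $Q(y|x)\le\lambda Q(y|x')$ for all $x,x',y$. We discard unused outputs, so all entries are positive. There are three types of scheme.

1) **Private-coin.** Each $Q_i$ is a fixed admissible channel.
2) **Public-coin.** The admissible channels are chosen using a random variable $U$ that is independent of the data and known to everyone. This is the model of [2].
3) **Sequential.** The choice of $Q_i$ may depend on $U$ and on $Y_1,\dots,Y_{i-1}$.

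The server may randomize, and it outputs $\hat p\in\Delta_d$. The *failure probability* is the supremum over $p\in\Delta_{d,s}$ of $\Pr(\ell_{\rm TV}(p,\hat p)>\alpha)$, where $\ell_{\rm TV}(p,\hat p)=\frac12\|p-\hat p\|_1$.

We consider arbitrary sequences of parameters with

$$d/s\to\infty,\qquad\alpha\to0,\qquad e^\varepsilon=o(s).\tag{1}$$

A sequence $n_0$ is a *threshold* if two statements hold for every fixed $\eta\in(0,1)$. With $(1+\eta)n_0$ clients, the failure probability can be made to tend to $0$. With at most $(1-\eta)n_0$ clients, it stays bounded away from $0$. The threshold is *strong* if, in the second case, the failure probability tends to $1$. A strong threshold gives the sample complexity, up to a factor $1+o(1)$, at every fixed confidence level.

All asymptotic estimates are uniform in $p$, and "w.h.p." means with probability $1-o(1)$. We write $\|q\|_{(s)}$ for the norm that sums the $s$ largest absolute entries of $q$, and $q_{\mathcal A}$ for $q$ with its entries outside $\mathcal A$ set to zero. Randomized response on $k$ letters ($k$-RR) [13] is the channel

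$$Q(y|z)=\frac{1+(\lambda-1)\mathbb 1\{y=z\}}{\lambda+k-1}.$$

### B. Related Works

Without sparsity, the order of the risk under joint constraints was found in [4]. Exact constants for that problem are known under LDP alone [11], [15], and under LDP with one-bit messages [10]. The quantity $C$ below maximizes the same functional that appears in [10], [15]. Hashing followed by randomized response also appears in [7], [12].

For sparse distributions, Acharya, Kairouz, Liu and Sun [1] found the order of the sample complexity under LDP with $\varepsilon=O(1)$, and gave bounds under a communication constraint. The latter were improved for small $\alpha$ in [5]. Upper bounds under joint constraints are in [2], [14]. To our knowledge, no leading constant was known for the sparse problem in any of the three models.

Several of our tools are borrowed. The split into localization and estimation comes from [1], [2], [5], and our hard prior modifies that of [1]. Thresholding at $\sqrt{2L}$ standard deviations is classical for sparse Gaussian means [6]. Fixed random tables were used in [14], and our bias correction is modeled on debiasing in sparse regression [16]. The change of measure in Section V follows the method of Arimoto's strong converse [3].

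The prioritized scheme uses hash functions with a default cell, as in [5], and ignores cells that contain heavy symbols, as is done in streaming [9]. Unequal allocation of measurement power is known to help for signals with non-uniform sparsity [17]. In our problem no such prior information is available.

### C. Overview of Results

Define

$$C\triangleq\sup_{W,Z}\sum_y\frac{\mathrm{Var}(W(y|Z))}{\mathbb E\,W(y|Z)},\qquad C_{\rm seq}\triangleq\sup_{W,Z,z_0}\sum_y\frac{\mathrm{Var}(W(y|Z))}{W(y|z_0)}.\tag{2}$$

Here $W$ is an admissible channel on any finite input alphabet, $Z$ is a random input, and $z_0$ is a fixed input. Lemma 2 shows that

$$C=\frac{(2^b-1)(e^\varepsilon-1)^2}{(e^\varepsilon+2^b-1)^2}\qquad\text{if }2^b\le e^\varepsilon+1,$$

and that otherwise $C$ is within 3% of $\sinh^2(\varepsilon/2)$. The third rate is

$$C_{\rm pub}\triangleq\lambda\,\Phi\Big(\frac{K-1}{\lambda}\Big),\qquad\Phi(\kappa)\triangleq\max\Big\{\frac{t^3}{\operatorname{artanh}t}\;:\;0<t<1,\ \frac{\operatorname{artanh}t}{t}\le1+\kappa\Big\}.\tag{3}$$

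Finally, put

$$n_0(\Gamma)\triangleq\frac{2s^2\log(d/s)}{\alpha^2\,\Gamma}.$$

**Theorem 1** (Exact sparse sample complexity)**.** *Assume* (1).

1) *Private-coin schemes have the strong threshold $n_0(C)$.*
2) *Public-coin schemes have the threshold $n_0(C)$ if $\varepsilon=O(1)$, and the threshold $n_0(C_{\rm pub})$ if $\varepsilon\to\infty$.*
3) *If also $\alpha e^{3\varepsilon/2}\to0$ and $e^\varepsilon=o(\log(d/s))$, then sequential schemes have the strong threshold $n_0(C_{\rm seq})$. One round of feedback attains it.*

The upper bounds are proved in Section IV and the lower bounds in Section V. There is no restriction on $b$. The table lists the rate $\Gamma$, up to a factor $1+o(1)$, in several regimes. Its last column assumes the conditions of part 3.

| Regime | Private-coin | Public-coin | Sequential |
|---|---|---|---|
| $\varepsilon\to0$, any $b$ | $\varepsilon^2/4$ | $\varepsilon^2/4$ | $\varepsilon^2/4$ |
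| $\varepsilon$ fixed, $b=1$ | $\tanh^2(\varepsilon/2)$ | $\tanh^2(\varepsilon/2)$ | $\sinh^2(\varepsilon/2)$ |
| $\varepsilon\to\infty$, $b=1$ | $1$ | $3$ | $e^\varepsilon/4$ |
| $1\ll2^b\ll e^\varepsilon$ | $2^b$ | $3\cdot2^b$ | $e^\varepsilon$ |
| $1\ll e^\varepsilon\le2^b$ | $e^\varepsilon/4$ | $0.495\ldots\cdot e^\varepsilon$ | $e^\varepsilon$ |

The factor three can be understood as follows. A scheme that detects all symbols of mass above $\tau$ can miss a total mass of $s\tau$. Now give each symbol a uniform priority $u\in[0,1]$, and detect it only above $\tau/u$. A symbol of mass $\mu$ is missed with probability at most $\tau/\mu$, so the expected missed mass is still at most $s\tau$. But the information needed about a symbol is proportional to $u^2$, whose mean is $1/3$.

This gain has a price in reliability. We show that every public-coin scheme that beats $n_0(C)$ by a constant factor fails with probability at least $\exp(-O(e^\varepsilon))$. This is why part 2 has two cases.

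Let $n^*$ be the quantity studied in [2], namely the public-coin sample complexity at success probability $0.9$.

**Corollary 1** (Fixed confidence)**.** *Under* (1), *we have $0.27-o(1)\le n^*/n_0(C)\le1+o(1)$. If $\varepsilon\to\infty$, then $0.81-o(1)\le n^*/n_0(C_{\rm pub})\le1+o(1)$. If $\varepsilon\to0$, then*

$$n^*=(8+o(1))\frac{s^2\log(d/s)}{\alpha^2\varepsilon^2}.$$

## II. Jointly Constrained Channels

For a channel $Q$ and an input distribution $\nu$, let $m=\nu Q$ be the output distribution. We measure the information about symbol $x$ by

$$\iota(x)\triangleq\sum_y\frac{(Q(y|x)-m(y))^2}{m(y)}.$$

Its mean under $\nu$ is the first objective in (2). We will also need to control how unevenly $\iota$ can be spread over the symbols.

Call an admissible channel *reduced, with weight $w$,* if there are numbers $a_y>0$ such that

$$a_y\le Q(y|x)\le\lambda a_y\quad\text{for all }x,y,\qquad w=1-\sum_ya_y\ge\frac{\lambda-1}{\lambda+K-1}.$$

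Reduced channels play the role of the extremal mechanisms of [8], but keep the number of outputs at most $K$. For $w>0$, let $\psi(w,\iota)=w^2/(\lambda w-\iota)$ if $\iota<\lambda w$, and $\psi(w,\iota)=\infty$ otherwise. This function is jointly convex and is nondecreasing in $\iota$.

**Lemma 1.** *Every admissible channel is a randomized post-processing of a reduced one. If $Q$ is reduced with weight $w$ and $X\sim\nu$, then*

$$\mathbb E\,\iota(X)\le w(\lambda-1-\lambda w),\qquad\mathbb E\,\psi(w,\iota(X))\le\frac1{\lambda+1}.\tag{4}$$

*Proof.* For an admissible $Q$, let $c_y=\min_xQ(y|x)$ and $w_0=1-\sum_yc_y$. If $w_0=0$, then $Q$ ignores its input and is a post-processing of $K$-RR applied to a constant.

Otherwise set $c'_y=\min\{c_y,w_0/(\lambda-1)\}$ and $D=w_0+\sum_yc'_y$, and define

$$Q'(y|x)=\frac{Q(y|x)-c_y+c'_y}{D}.$$

Since $0\le Q(y|x)-c_y\le(\lambda-1)c'_y$, the channel $Q'$ is reduced, with $a_y=c'_y/D$ and weight $w_0/D\ge(\lambda-1)/(\lambda+K-1)$. To recover $Q$, keep the output of $Q'$ with probability $D$, and otherwise draw it proportionally to $c-c'$.

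Now let $Q$ be reduced. We have $Q(y|x)^2\le(\lambda+1)a_yQ(y|x)-\lambda a_y^2$, and Cauchy–Schwarz gives $\sum_ya_y^2/m(y)\ge(1-w)^2$. Hence

$$\mathbb E\,\iota(X)\le(\lambda+1)(1-w)-\lambda(1-w)^2-1=w(\lambda-1-\lambda w).$$

For the second bound, put $z_{xy}=Q(y|x)-a_y$ and $\rho_y=a_y/m(y)\le1$. Then $\sum_yz_{xy}=w$ and $Q(y|x)^2\le a_y^2+(\lambda+1)a_yz_{xy}$. It follows that $\iota(x)\le(\lambda+1)\sum_yz_{xy}\rho_y-w$, that is,

$$\lambda w-\iota(x)\ge(\lambda+1)\sum_yz_{xy}(1-\rho_y).$$

If $\nu_x>0$, then $z_{xy}=0$ whenever $\rho_y=1$. For such $x$, Cauchy–Schwarz gives

$$(\lambda+1)\,\psi(w,\iota(x))\le\sum_{y:\rho_y<1}\frac{z_{xy}}{1-\rho_y}.$$

The right side has mean at most $1$, because $\mathbb E\,z_{Xy}=m(y)(1-\rho_y)$. □

**Lemma 2.** *Let $f(k)=(k-1)(\lambda-1)^2/(\lambda+k-1)^2$.*

1) *If $K\le\lambda+1$, then $C=f(K)$. Otherwise $C/f(\lambda+1)\in[0.97,1]$, and this ratio tends to $1$ as $\varepsilon\to\infty$.*
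2) *We have $f(2)\le C\le C_{\rm seq}\le(\lambda-1)^2/\max\{4,\lambda\}$. In particular $C_{\rm seq}\le4\lambda C$, and $C\sim C_{\rm seq}\sim\varepsilon^2/4$ as $\varepsilon\to0$.*
3) *If $b=1$, then $C_{\rm seq}=(\lambda-1)^2/(4\lambda)$. If $b,\varepsilon\to\infty$, then $C_{\rm seq}\sim\lambda$.*
4) *The ratio $\Phi(\kappa)/\kappa$ is nonincreasing and tends to $3$ as $\kappa\to0$. If $\varepsilon\to\infty$, then $C_{\rm pub}=O(C)$.*

*Proof.* 1) Using $k$-RR with a uniform input gives $C\ge f(k)$ for integers $2\le k\le K$. By data processing for the $\chi^2$-divergence, an upper bound need only consider reduced channels. Maximizing the first bound in (4) over the allowed $w$ gives $C\le f(\min\{K,\lambda+1\})$. If $K>\lambda+1$, choose $k-1\in\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ within a factor $\sqrt2$ of $\lambda$, and use $f(k)/f(\lambda+1)=4\lambda(k-1)/(\lambda+k-1)^2$.

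2) Appending a convex combination of rows to a channel preserves admissibility, so $C\le C_{\rm seq}$. A likelihood ratio with values in $[1/\lambda,\lambda]$ has variance at most $(\lambda-1)^2/\lambda$. This bounds the $\chi^2$-divergence between any two rows, and hence bounds $C_{\rm seq}$. Also $\mathrm{Var}(W(y|Z))\le\frac14(\lambda-1)^2\min_zW(y|z)^2$, which gives $C_{\rm seq}\le(\lambda-1)^2/4$.

3) With two outputs, the objective is at most a quarter of the larger $\chi^2$-divergence between the two extreme rows. Equality holds for $2$-RR with a uniform input. For the second claim, use $k$-RR with $z_0=k$ and $Z$ uniform on $[k-1]$. Its value is $\frac{(\lambda-1)^2}{\lambda+k-1}\cdot\frac{k-2}{k-1}$. Let $k\to\infty$ with $k\le K$ and $k=o(\lambda)$.

4) We have $\operatorname{artanh}(t)/t-1=t^2/3+t^4/5+\cdots$, which gives the limit. Multiplying $t^2$ by $c\le1$ multiplies this series by at most $c$, and multiplies the objective in (3) by at least $c$. This gives the monotonicity. Thus $C_{\rm pub}\le\min\{\lambda,3(K-1)\}$, which is $O(C)$ by part 1. □

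## III. Privatized Hashing With Private Coins

This section builds a private-coin scheme that is used in all three upper bounds.

### A. Algorithm Description

Choose $(W,Z)$ whose value in the first problem of (2) is $I=(1-o(1))C$. Define

$$m(y)=\mathbb E\,W(y|Z),\qquad\varphi(z,y)=\frac{W(y|z)}{m(y)}-1,\qquad\sigma^2=\frac1{nI},\qquad\gamma=s\sigma\sqrt{2L}.$$

Throughout this section we assume that $\gamma\to0$, and we fix $\delta\in(0,1)$.

Client $i$ has a fixed map $h_i$ from $[d]$ to the inputs of $W$, and sends $Y_i\sim W(\cdot\,|\,h_i(X_i))$. When $K\le\lambda+1$, we can take $W$ to be $K$-RR, and this is the PRH encoder with its hash functions fixed in advance. The server computes the scores

$$T_x=\sigma^2\sum_i\varphi(h_i(x),Y_i).$$

For $j=1,2$, let $g_j(z,z')=\sum_y\varphi(z,y)^jW(y|z')$, and define the matrices

$$G_{xx'}=\sigma^2\sum_ig_1(h_i(x),h_i(x')),\qquad V_{xx'}=\sigma^2\sum_ig_2(h_i(x),h_i(x')).$$

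Then $\mathbb E\,T=Gp$ and $\mathrm{Var}(T_x)\le\sigma^2(Vp)_x$.

The bias of $T$ can be as large as its noise, so the server corrects it. It forms $\tilde p$ by keeping the $s$ entries of $T$ of largest magnitude, and sets

$$\tilde T=T-(G-\mathrm{Id})\tilde p,\qquad\hat{\mathcal S}=\{x:\tilde T_x>(1+2\delta)\gamma/s\}.$$

### B. Analysis

We use hash functions with the following property.

**Lemma 3.** *The maps $h_i$ can be chosen so that, for all $q\in\mathbb R^d$ and $p\in\Delta_d$,*

$$\|(G-\mathrm{Id})q\|_{(s)}\le O(\gamma)\|q\|_1,\qquad\|Vp\|_{(s)}\le(1+o(1))s.$$

*Proof.* By the triangle inequality, it suffices to bound each column of $G-\mathrm{Id}$ and of $V$. Draw all the values $h_i(x)$ as independent copies of $Z$.

The function $1+\varphi$ takes values in $[0,\lambda]$. It has mean $1$ both under $y\sim m$ for fixed $z$, and under $Z$ for fixed $y$. Also $g_1(z,z')=\sum_ym(y)\varphi(z,y)\varphi(z',y)$. These facts, with the Cauchy–Schwarz and Jensen inequalities, give

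$$|g_1|\le\lambda,\quad\mathbb E\,g_1(Z,Z)=I,\quad\mathbb E\,g_1(Z,z')=0,\quad\mathbb E\,g_1(Z,z')^2\le g_1(z',z').$$

They also give $0\le g_2(z,z')\le\lambda g_1(z,z)$. The function $\bar g(z')=\mathbb E\,g_2(Z,z')$ lies in $[0,\lambda]$ and has $\mathbb E\,\bar g(Z)=I$.

We use Bernstein's inequality in the following form. A sum of independent terms, each bounded by $M$ in absolute value and with total variance $v$, is within $O(\sqrt{v\zeta}+M\zeta)$ of its mean except with probability $2e^{-\zeta}$. Take $\zeta=4sL$, so that $\sigma^2\zeta=2\gamma^2/s$.

Fix $x'$. Both $G_{x'x'}$ and $\sigma^2\sum_i\bar g(h_i(x'))$ have mean $1$ and terms in $[0,\lambda\sigma^2]$. Outside the exceptional events, both equal $1+O(\gamma\sqrt{\lambda/s})$. Then also $V_{x'x'}\le\lambda G_{x'x'}=o(s)$. Condition on values $h_1(x'),\dots,h_n(x')$ for which this holds.

Fix a set $\mathcal A\not\ni x'$ with $|\mathcal A|\le s$, and a sign for each of its elements.

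- The sum $\sum_{x\in\mathcal A}\pm G_{xx'}$ has mean $0$, independent terms bounded by $\lambda\sigma^2$, and variance at most $s\sigma^2G_{x'x'}$. Bernstein's inequality bounds it by $O(\gamma+\lambda\gamma^2/s)=O(\gamma)$.
- The sum $\sum_{x\in\mathcal A}V_{xx'}$ has mean at most $(1+o(1))s$ and independent terms in $[0,\lambda^2\sigma^2]$. Its deviation is bounded by $O(\lambda\gamma+\lambda^2\gamma^2/s)=o(s)$.

For large $L$ there are at most $d(2ed/s)^s\le e^{3sL}$ choices of $x'$, $\mathcal A$ and signs. A union bound shows that the random maps work w.h.p. □

**Lemma 4.** *Let $\sigma>0$ be arbitrary. Let $\xi$ be a sum of independent centered terms, each bounded by $2\lambda\sigma^2$ in absolute value, with total variance at most $(1+o(1))\sigma^2$. If $\tau=(1+\delta)\sigma\sqrt{2L}$ satisfies $\lambda\tau\to0$, then*

$$\mathbb E\big[|\xi|\,\mathbb 1\{|\xi|>\tau\}\big]=o(\tau s/d).$$

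*Proof.* Let $\theta=\tau/\sigma^2$. Since $\theta\tau\ge1$, we have $z\mathbb 1\{z>\tau\}\le\tau e^{\theta(z-\tau)}$. Each term of $\theta\xi$ is bounded by $2\lambda\tau=o(1)$, so $\mathbb E\,e^{\pm\theta\xi}\le\exp((1+o(1))\theta^2\sigma^2/2)$. The expectation in question is therefore at most $2\tau\exp(-(1-o(1))(1+\delta)^2L)$. □

**Lemma 5.** *W.h.p.,*

$$|\hat{\mathcal S}|\le4s,\qquad p(\hat{\mathcal S}^{\mathsf c})\le(1+3\delta)\gamma,\qquad\|\tilde T-p\|_\infty=O(\gamma).$$

*Moreover, uniformly over fixed sets $\mathcal A$ of size $O(s)$,*

$$\|(\tilde T-p)_{\mathcal A}\|_1=O_P\big(\gamma/\sqrt L+\gamma^2\big).\tag{5}$$

*Proof.* Let $\xi=T-Gp$. For a fixed set $\mathcal A$ of size $O(s)$, Lemma 3 and Cauchy–Schwarz give

$$\mathbb E\|\xi_{\mathcal A}\|_1=O(s\sigma)=O(\gamma/\sqrt L).\tag{6}$$

Let $\mathcal A_0$ index the $s$ largest entries of $Vp$. Outside $\mathcal A_0$ we have $(Vp)_x\le1+o(1)$, so Lemma 4 applies with $\tau=(1+\delta)\gamma/s$. Thus, w.h.p., the entries of $\xi$ outside $\mathcal A_0$ that exceed $\tau$ in magnitude have total magnitude $o(\gamma)$, and there are $o(s)$ of them. Together with (6) for $\mathcal A_0$, this gives $\|\xi\|_{(s)}=O(\gamma)$. By Lemma 3, $\|T-p\|_{(s)}=O(\gamma)$.

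Each support symbol dropped from $\tilde p$ can be paired with a distinct retained symbol outside the support whose score is at least as large in magnitude. Hence $\|\tilde p-p\|_1\le3\|T-p\|_{(s)}=O(\gamma)$. Now

$$\tilde T-p=\xi+(G-\mathrm{Id})(p-\tilde p),$$

and w.h.p. the last term has $\|\cdot\|_{(s)}$-norm $O(\gamma^2)$. This proves (5) and the $\ell_\infty$ bound. It also shows that fewer than $s$ entries of the last term exceed $\delta\gamma/s$.

Every member of $\hat{\mathcal S}$ lies in the support, lies in $\mathcal A_0$, or is one of the two kinds of large entry just counted. So $|\hat{\mathcal S}|\le4s$. Finally, each $x\notin\hat{\mathcal S}$ has $p_x\le(1+2\delta)\gamma/s+|\tilde T_x-p_x|$. Sum over the support and apply (5). □

## IV. Estimating Sparse Distributions

We now prove the upper bounds in Theorem 1. Let $\Gamma$ be $C$, $C_{\rm pub}$ or $C_{\rm seq}$, under the corresponding hypotheses. Fix $\delta\in(0,1)$ and put $n=\lceil n_0(\Gamma)\rceil$.

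An *auxiliary group* consists of $\lceil\delta n\rceil$ additional clients who run the scheme of Section III. Its parameter is $\gamma=O(\alpha\sqrt{\Gamma/C})$. By Lemma 2, this is $O(\alpha)$ for the first two rates and $O(\alpha\sqrt\lambda)$ for the third. In all cases,

$$\gamma\to0,\qquad\gamma/\sqrt L+\gamma^2=o(\alpha).\tag{7}$$

### A. Localization Stage

Using $n$ clients and at most one auxiliary group, we find a set $\hat{\mathcal S}$ such that, w.h.p.,

$$|\hat{\mathcal S}|=O(s),\qquad p(\hat{\mathcal S}^{\mathsf c})\le(1+\delta)^5\alpha.\tag{8}$$

For private coins, this is Lemma 5. That case also supplies the public-coin upper bound for bounded $\varepsilon$. The other two cases use the next lemma.

**Lemma 6.** *Let $\mathcal H\subseteq[d]$. For each $x\notin\mathcal H$, suppose that $T_x-p_x$ is a sum of independent centered terms bounded by $2\lambda\sigma_x^2$, with total variance at most $(1+\lambda p_x)\sigma_x^2$. Suppose also that $\tau_x=(1+\delta)\sigma_x\sqrt{2L}=O(\alpha/s)$ uniformly in $x$. Then, w.h.p., the set $\hat{\mathcal S}=\mathcal H\cup\{x\notin\mathcal H:T_x>\tau_x\}$ satisfies*

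$$|\hat{\mathcal S}|\le|\mathcal H|+2s,\qquad p(\hat{\mathcal S}^{\mathsf c})\le\sum_{x\notin\mathcal H}p_x\mathbb 1\{p_x\le(1+\delta)\tau_x\}+o(\alpha).$$

*Proof.* By Lemma 4, the expected number of selected symbols outside $\mathcal H$ and the support is $o(s)$. A missed symbol with $p_x>(1+\delta)\tau_x$ has $p_x\le(1+1/\delta)|T_x-p_x|$. The expected sum of $|T_x-p_x|$ over support symbols outside $\mathcal H$ is at most $\max_x\sigma_x\sqrt{s(s+\lambda)}=O(\alpha/\sqrt L)$. Markov's inequality gives both claims. □

*a) Prioritized hashing:* Let $\varepsilon\to\infty$ and $\Gamma=C_{\rm pub}$. Let $t$ attain the maximum in (3) for $\kappa=(K-1)/\lambda$, and put $R=\lceil2/\delta\rceil$. For $r\in[R]$, define

$$u_r=\frac r{R+1},\qquad k_r=\frac{\lambda}{R+1}\cdot\frac{t^2u_r^2}{1-t^2u_r^2},\qquad\theta_r=\frac1{k_r+\sqrt\lambda}.$$

Comparing a left Riemann sum with its integral gives

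$$\sum_rk_r\le\lambda\Big(\frac{\operatorname{artanh}t}{t}-1\Big)\le K-1.\tag{9}$$

Thus $k\triangleq1+\lceil\sum_rk_r\rceil\le K$. The public randomness is used in three steps.

1) Each symbol is placed independently in a uniformly random class $r\in[R]$. Its priority is $u(x)=u_r$. The classes are the same for all clients.
2) Each client $i$ receives an independent uniform $U_i\in[0,1)$. Let $\mathcal B_{ir}$ be the set of integers $y$ with $\sum_{j<r}k_j<y-U_i\le\sum_{j\le r}k_j$. These sets are disjoint subsets of $[k-1]$, with $\mathbb E|\mathcal B_{ir}|=k_r$ and $|\mathcal B_{ir}|\le k_r+1\le1/\theta_r$.
3) Independently for each $i$ and each $x$ of class $r$, the hash $h_i(x)$ takes each value in $\mathcal B_{ir}$ with probability $\theta_r$. Otherwise it equals $k$.

Client $i$ applies $k$-RR to $h_i(X_i)$, which is admissible.

The server uses an auxiliary group to find the set $\mathcal H$ of the $\lceil\lambda^{1/4}\rceil$ symbols with the largest corrected scores. This set is used only in decoding, so the scheme is non-interactive. By the $\ell_\infty$ bound of Lemma 5, w.h.p. every $x\notin\mathcal H$ has $p_x\le\lambda^{-1/4}+O(\alpha)=o(1)$.

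Let $P_r$ be the mass of class $r$ outside $\mathcal H$. The classes are independent of $\mathcal H$, so Chebyshev's inequality gives $P_r\le1/R+o(1)$ for all $r$, w.h.p. Condition on such an outcome of $\mathcal H$ and the classes.

For $x\notin\mathcal H$ of class $r$, define

$$S_{ix}=\mathbb 1\{Y_i\in\mathcal B_{ir}\setminus h_i(\mathcal H)\}\,\big(\mathbb 1\{h_i(x)=Y_i\}-\theta_r\big).$$

A given cell $y\in\mathcal B_{ir}$ avoids $h_i(\mathcal H)$ with a probability $\omega_r\ge1-|\mathcal H|/\sqrt\lambda=1-o(1)$. On that event,

$$\Pr(Y_i=y\,|\,h_i)=\frac{1+(\lambda-1)\sum_{x'}p_{x'}\mathbb 1\{h_i(x')=y\}}{\lambda+k-1}.$$

The sum runs over the symbols of class $r$ outside $\mathcal H$, and its indicators are independent $\mathsf{Bernoulli}(\theta_r)$ variables. Taking expectations and summing over the cells gives

$$\mathbb E\,S_{ix}=D_rp_x,\qquad\mathbb E\,S_{ix}^2\le\frac{D_r}{\lambda-1}\,(1+\lambda\theta_rP_r+\lambda p_x),$$

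where $D_r=k_r\omega_r\theta_r(1-\theta_r)(\lambda-1)/(\lambda+k-1)$.

The score $T_x=\sum_iS_{ix}/(nD_r)$ is therefore unbiased. Its variance is at most $(1+\lambda p_x)/(nI_r)$ and its centered terms are bounded by $2\lambda/(nI_r)$, where

$$I_r\triangleq\frac{(\lambda-1)D_r}{1+\lambda\theta_rP_r}=(1-o(1))\,\frac{(\lambda-1)^2}{\lambda+k-1}\cdot\frac{k_r}{k_r+\sqrt\lambda+\lambda P_r}.$$

By (9), the first fraction on the right is at least $(1-o(1))\lambda t/\operatorname{artanh}t$. The second is at least $(1-o(1))\frac R{R+1}t^2u_r^2$. So eventually $I_r\ge C_{\rm pub}u_r^2/(1+\delta)$.

We can now apply Lemma 6 with $\sigma_x^2=(1+\delta)/(nC_{\rm pub}u(x)^2)$. Writing $\bar\tau=(1+\delta)^3\alpha/s$, we obtain, w.h.p.,

$$p(\hat{\mathcal S}^{\mathsf c})\le\sum_xp_x\mathbb 1\{p_xu(x)\le\bar\tau\}+o(\alpha).$$

Consider this sum under the unconditioned choice of classes. It has at most $s$ nonzero terms, which are independent and bounded by $(R+1)\bar\tau$. Each has mean at most $(1+1/R)\bar\tau$, because $\Pr(u(x)\le z)\le(1+1/R)z$. Chebyshev's inequality yields (8).

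*b) Hashing with feedback:* Let $\Gamma=C_{\rm seq}$, and choose $(W,Z,z_0)$ with value $I=(1-o(1))C_{\rm seq}$. By Lemma 5, an auxiliary group finds w.h.p. a set $\mathcal H$ with

$$|\mathcal H|\le4s,\qquad\lambda\,p(\mathcal H^{\mathsf c})=O(\alpha\lambda^{3/2})=o(1).$$

The server announces $\mathcal H$. The next $n$ clients use $h_i(x)=z_0$ for $x\in\mathcal H$, and independent public copies of $Z$ for all other hash values. They send $Y_i\sim W(\cdot\,|\,h_i(X_i))$. For $x\notin\mathcal H$, let

$$T_x=\frac1{nI}\sum_i\varphi_0(h_i(x),Y_i),\qquad\varphi_0(z,y)=\frac{W(y|z)-\mathbb E\,W(y|Z)}{W(y|z_0)}.$$

Given $h_i(x)=z$, the law of $Y_i$ is $p_xW(\cdot\,|\,z)$ plus a measure that does not depend on $z$. Since $\mathbb E\,\varphi_0(Z,y)=0$, it follows that $\mathbb E\,T_x=p_x$.

The same law is pointwise at most $(1+\lambda p(\mathcal H^{\mathsf c}))W(\cdot\,|\,z_0)$, so $\mathrm{Var}(T_x)\le(1+o(1))/(nI)$. Also $|\varphi_0|\le\lambda$. Lemma 6 with $\sigma_x^2=(1+\delta)/(nI)$ yields (8).

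### B. Estimation Stage

A fresh auxiliary group supplies corrected scores $\tilde T$. Its clients do not need to know $\hat{\mathcal S}$. The server sets $q=\tilde T_{\hat{\mathcal S}}$ and outputs a point $\hat p\in\Delta_d$ closest to $q$ in $\ell_1$. By (5), (7) and (8), w.h.p.,

$$\ell_{\rm TV}(p,\hat p)\le\|q-p\|_1\le(1+\delta)^5\alpha+o(\alpha).$$

Running the construction with $\alpha/(1+\delta)^6$ in place of $\alpha$ uses $(1+O(\delta))n_0(\Gamma)$ clients. Since $\delta$ is arbitrary, all upper bounds in Theorem 1 follow.

## V. Lower Bounds

### A. Symbols That Cannot Be Localized

For a scheme with $n$ clients, define $\Gamma$ by $n=n_0(\Gamma)$. Fix $v\in(0,1]$ and $\delta\in(0,1)$. Let $N$ be any integer sequence with $\lambda=o(N)$ and $N=o(s)$, and set

$$\mu=\frac{(1+\delta/4)\alpha}{vs}.$$

For $\nu\in\Delta_d$, the prior $\Pi_{v,\nu}$ draws $J_1,\dots,J_{s-N}$ uniformly from $[d]$ and $B_1,\dots,B_N$ from $\nu$, all independently. It then sets

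$$p=\mu\sum_{j=1}^{s-N}\mathbf e_{J_j}+\frac{1-(s-N)\mu}{N}\sum_{l=1}^N\mathbf e_{B_l},$$

where $\mathbf e_x$ is the point mass at $x$. Repeated symbols are allowed. Since $s\mu\to0$, eventually $p\in\Delta_{d,s}$.

For a private-coin scheme, let $\bar\iota_\nu(x)$ be the average of $\iota(x)$ over the $n$ channels, computed with input distribution $\nu$.

**Lemma 7.** *In each of the following cases, the probability that $\ell_{\rm TV}(p,\hat p)\le\alpha$ under $\Pi_{v,\nu}$ is $o(1)$, uniformly over the scheme and $\nu$.*

1) *The scheme is private-coin, and at least $vd$ symbols satisfy $\bar\iota_\nu(x)\le(1-\delta)v^2\Gamma$.*
2) *The scheme is sequential, $v=1$, and $C_{\rm seq}\le(1-\delta)\Gamma$.*

*Proof.* In case 1, call the stated symbols *weak*. In case 2, condition on $U$ and call every symbol weak. Note that

$$n\mu^2(1-\delta)v^2\Gamma=2(1+\delta/4)^2(1-\delta)L\le(2-\delta)L.\tag{10}$$

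*Step 1: reduction to a list.* Let $\mathcal L=\{x:\hat p_x>\delta\alpha/(8vs)\}$, and replace $\mathcal L$ by the empty set if it has more than $9s/\delta$ elements. When the estimate succeeds, $\hat p$ puts mass at most $\alpha$ outside the support, so no replacement occurs. Each index $j$ with $J_j\notin\mathcal L$ then contributes at least $(1+\delta/8)\alpha/(vs)$ to $\sum_x(p_x-\hat p_x)_+\le\alpha$. Hence success requires that at most $vs/(1+\delta/8)$ indices be missed.

W.h.p., at least $(v-o(1))s$ of the $J_j$ are weak. By symmetry and Markov's inequality, it suffices to prove

$$\Pr(J_1\text{ is weak and }J_1\in\mathcal L)=o(1).\tag{11}$$

*Step 2: a reference law.* Let $\Theta$ denote all draws other than $J_1$. It determines $p^-=p-\mu\mathbf e_{J_1}$. Given $\Theta$, let $\mathbb P_x$ be the law of the messages when $J_1=x$.

Let $\mathbb P_0$ be the law under which $Y_i$, given the past, has distribution $q_i=p^-Q_i+\mu m_i$. Here $m_i$ is a convex combination of the rows of $Q_i$, chosen below without reference to $x$. The likelihood ratio is $\Lambda_x=\prod_i(1+\Delta_i(Y_i))$, where

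$$\Delta_i(y)=\frac{\mu\,(Q_i(y|x)-m_i(y))}{q_i(y)},\qquad|\Delta_i|\le\lambda\mu=o(1).$$

Under $\mathbb P_0$, each $\Delta_i(Y_i)$ has conditional mean zero. Call $(x,\Theta)$ *good* if the conditional second moments are bounded, for every history, by numbers whose sum is at most $(2-\delta/2)L$. We claim that $(x,\Theta)$ is good w.h.p., uniformly over weak $x$.

In case 1, take $m_i=\nu Q_i$. Then $q_i(y)\ge(1-s\mu)m_i(y)M_{iy}$, where

$$M_{iy}=\frac1N\sum_l\frac{Q_i(y|B_l)}{m_i(y)}.$$

The summands have mean $1$ and lie in an interval $[a,\lambda a]$ with $0<a\le1$. So $M_{iy}\ge a$ and $\mathrm{Var}(M_{iy})\le\lambda a/N$. The identity $1/M-1=(1-M)+(1-M)^2/M$ now gives

$$\mathbb E\,|1/M_{iy}-1|\le\sqrt{\lambda/N}+\lambda/N=o(1).$$

By Markov's inequality, w.h.p. the second moments sum to at most $(1+o(1))n\mu^2\bar\iota_\nu(x)$. The claim follows from (10).

In case 2, fix a history. Put $\bar q=p^-Q_i/(1-\mu)$, and use the norm $\|z\|^2=\sum_yz_y^2/\bar q(y)$. Choose an input distribution $\pi$ that maximizes the variance of the random row $Q_i(\cdot\,|\,X)$ in this norm. Call the maximum $V^*$, and take $m_i=\pi Q_i$. The row $\bar q$ can be appended to $Q_i$ as $z_0$, so $V^*\le C_{\rm seq}$.

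Under $(1-c)\pi+c\,\mathbf e_x$, the variance is

$$(1-c)V^*+c(1-c)\|Q_i(\cdot\,|\,x)-m_i\|^2.$$

Letting $c\downarrow0$ shows that $\|Q_i(\cdot\,|\,x)-m_i\|^2\le V^*$ for every $x$. Each conditional second moment is thus at most $\mu^2C_{\rm seq}/(1-\mu)$, and (10) again proves the claim.

*Step 3: change of measure.* Let $\theta=\delta/4$. Taylor's theorem gives

$$(1+\Delta_i)^{1+\theta}\le1+(1+\theta)\Delta_i+(1+o(1))\frac{\theta(1+\theta)}2\Delta_i^2.$$

For a good pair, we take conditional expectations one client at a time. Since $(1+\theta)(1-\delta/4)=1-\delta^2/16$, eventually

$$\mathbb E_0\Lambda_x^{1+\theta}\le\exp\big(\theta(1-\delta^2/32)L\big).$$

Hölder's inequality then gives

$$\mathbb P_x(x\in\mathcal L)\le\Big(e^{(1-\delta^2/32)L}\,\mathbb P_0(x\in\mathcal L)\Big)^{\theta/(1+\theta)}.$$

The average of $\mathbb P_0(x\in\mathcal L)$ over $x\in[d]$ is at most $(9/\delta)e^{-L}$. By Jensen's inequality, the average of the right side is $o(1)$. This proves (11). □

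### B. Proof of the Lower Bounds in Theorem 1

The next lemma finds a background distribution under which almost no symbol receives information above $C$.

**Lemma 8.** *For every private-coin scheme and $v\in(0,1)$, there is a $\nu\in\Delta_d$ with $\max_x\nu_x\le1/((1-v)d)$ such that at least $vd$ symbols satisfy $\bar\iota_\nu(x)\le C$.*

*Proof.* Let $\mathcal D$ be the compact convex set of distributions that obey the stated bound. The vector $\bar\iota_\nu$ is continuous in $\nu$, because all channel entries are positive. By Brouwer's theorem, some $\nu\in\mathcal D$ equals the Euclidean projection of $\nu+\bar\iota_\nu$ onto $\mathcal D$. For every $\nu'\in\mathcal D$, we then have

$$\langle\nu',\bar\iota_\nu\rangle\le\langle\nu,\bar\iota_\nu\rangle\le C.$$

If at least $(1-v)d$ symbols had $\bar\iota_\nu(x)>C$, the uniform distribution on them would violate this inequality. □

Fix $\eta\in(0,1)$.

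*a) Sequential schemes:* If $n\le(1-\eta)n_0(C_{\rm seq})$, case 2 of Lemma 7 applies with $\delta=\eta$. The failure probability tends to $1$.

*b) Private coins:* Suppose that $n\le(1-\eta)n_0(C)$. Choose $v<1$ and $\delta>0$ with $(1-\delta)v^2\ge1-\eta$. Then $C\le(1-\delta)v^2\Gamma$. By Lemmas 8 and 7, the failure probability tends to $1$.

*c) Public coins with bounded $\varepsilon$:* Keep the same $n$, $v$ and $\delta$, and let $\beta$ be the failure probability. Each value of $U$ gives a private-coin scheme, for which Lemma 8 supplies a distribution $\nu$. The bound on $\nu$ implies

$$\Pi_{v,\rm unif}\ge(1-v)^N\,\Pi_{v,\nu}$$

as measures. The prior on the left does not depend on $U$. Averaging over $U$ therefore gives

$$\beta\ge(1-o(1))(1-v)^N.$$

If $\log(1/\beta)/\lambda\to\infty$ along a subsequence, we could choose $N$ with $\lambda=o(N)$ and $N=o(\min\{s,\log(1/\beta)\})$, contradicting this bound. Hence $\beta\ge e^{-O(\lambda)}$. For bounded $\varepsilon$, this stays away from $0$.

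*d) Public coins with $\varepsilon\to\infty$:* This case follows from the next lemma, with $R$ so large that $(R/(R+1))^2>1-\eta$.

**Lemma 9.** *Fix an integer $R\ge1$. If a public-coin scheme has failure probability at most $1/(R+1)$, then*

$$\Big(\frac R{R+1}\Big)^2\Gamma\le(3+o(1))\,C.$$

*If $\varepsilon\to\infty$, the right side can be replaced by $(1+o(1))C_{\rm pub}$.*

*Proof.* Fix $\delta\in(0,1)$, take $\nu$ uniform, and let $v_r=r/(R+1)$ for $r\in[R]$. The failure probabilities under the $R$ priors $\Pi_{v_r,\nu}$ sum to at most $R/(R+1)$. Fix a value of $U$ for which the conditional failure probabilities satisfy the same bound. By Lemma 1, we may assume that the resulting channels are reduced, since the server can do the post-processing. Let $\bar w$ be their average weight.

Each of the $R$ success probabilities is at least $1/(R+1)$. By Lemma 7, eventually fewer than $v_rd$ symbols satisfy $\bar\iota_\nu(x)\le(1-\delta)v_r^2\Gamma$, for every $r$.

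Put $\Gamma'=(1-\delta)v_R^2\Gamma$, and let $X$ be uniform on $[d]$. We have shown that $\bar\iota_\nu(X)$ stochastically dominates $\Gamma'(r/R)^2$, where $r$ is uniform on $\{0,\dots,R\}$. For every convex nondecreasing $F$, it follows that

$$\mathbb E\,F(\bar\iota_\nu(X))\ge\frac1{R+1}\sum_{r=0}^RF\big(\Gamma'(r/R)^2\big)\ge\int_0^1F(\Gamma'u^2)\,du.\tag{12}$$

For the last step, note that the middle expression is a convex combination of the trapezoid rules with $R$ intervals and with one interval. Both rules overestimate the integral of a convex function.

Taking $F(z)=z$ gives $\Gamma'\le3C$. Since $\delta$ is arbitrary, this proves the first claim.

Next take $F=\psi(\bar w,\cdot)$. By (4) and joint convexity, the left side of (12) is at most $1/(\lambda+1)$. In particular $F(\Gamma')$ is finite, so $\Gamma'=\lambda\bar wt^2$ for some $t\in(0,1)$. Evaluating the integral gives

$$\bar w\,\frac{\operatorname{artanh}t}{t}\le\frac\lambda{\lambda+1}.$$

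This has two consequences. First, $\Gamma'\le\lambda t^3/\operatorname{artanh}t$. Second, since $\bar w\ge(\lambda-1)/(\lambda+K-1)$,

$$\frac{\operatorname{artanh}t}{t}\le1+\kappa',\qquad\kappa'\triangleq\frac{\lambda(K-1)+1}{\lambda^2-1}.$$

Thus $\Gamma'\le\lambda\Phi(\kappa')$. As $\varepsilon\to\infty$, we have $\kappa'=(1+o(1))(K-1)/\lambda$. Part 4 of Lemma 2 then gives $\Gamma'\le(1+o(1))C_{\rm pub}$, which proves the second claim. □

This completes the proof of Theorem 1.

*Proof of Corollary 1.* The upper bounds follow from Section IV. The first two lower bounds are Lemma 9 with $R=9$. For $\varepsilon\to0$, use the sequential lower bound together with $C\sim C_{\rm seq}\sim\varepsilon^2/4$. □

## VI. Conclusion and Open Problems

We found the leading constant in the number of samples needed for reliable sparse distribution estimation under joint constraints. Without shared randomness, or with bounded $\varepsilon$, the optimal non-interactive rate is $C$. At low privacy, random priorities raise it to $C_{\rm pub}$. One round of feedback raises it to $C_{\rm seq}$, and further sequential interaction does not help.

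Our results do not cover fixed $\alpha$, bounded $d/s$, or $e^\varepsilon$ of order $s$ and above. The last range includes the problem with no privacy constraint. We also do not know the sequential constant when the conditions of part 3 of Theorem 1 fail. Finally, for public coins at a fixed confidence level, Corollary 1 determines the constant only when $\varepsilon\to0$ and brackets it otherwise.
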